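# Self-consistency and a principal subspace theorem for elliptical mixtures with a common shape

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- A principal subspace theorem is proved for monotone self-consistent approximations, of any dimension, to elliptical mixtures with a common shape.
- For location mixtures of spherical distributions, the subspaces that self-consistent points can span are determined exactly.
- The theorem of Tarpey and Loperfido is shown to fail for general non-monotone approximations.

**ABSTRACT**

Tarpey and Loperfido considered a spherical vector shifted at random along a line, and concluded that a one-dimensional self-consistent approximation lies on that line or is orthogonal to it. They left open the extensions to higher dimensions and to elliptical components. We obtain both for monotone approximations, a class that contains self-consistent points, principal points and all self-consistent nearest-point projections. A counterexample shows that some such restriction is already needed in the original setting. The mixture is assumed to have finite second moments and non-degenerate elliptical components with a common shape matrix $\Psi$. We prove that the span of the approximation has a basis of vectors $s_i$ such that $(I-\tau_i\Psi)s_i$ lies in the span $\mathcal M$ of the centered component means, with $\tau_i\ge0$. The converse holds, for a suitable mixture, whenever the $\tau_i$ are distinct. For principal points one can take $\tau_i\le1/\psi_i$, where $\psi_i$ is the $i$th largest eigenvalue of $\Psi$. For location mixtures, the span is forced either to meet $\mathcal M$ or to be orthogonal to it exactly when $\mathcal M$ is spanned by leading eigenvectors of $\Psi$.

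*AMS subject classifications:* primary 62H30; secondary 62H25

*Keywords:* Elliptical distribution; Location mixtures; Principal points; Self-consistent points; Skew-normal distribution

## 1. Introduction

Cluster means, principal components and principal curves all replace a random vector by a simpler one, each of whose values is the average of the observations that it represents. Such summaries can rarely be computed in closed form. It is therefore useful to know in advance which subspaces can carry them, and results of this kind are called principal subspace theorems.

We start with the definitions. Throughout, $X$ is a random vector in $\mathbb R^p$, $p\ge2$, with mean zero and finite second moments.

**Definition 1.1** ([17]). A random vector $Y$ is *self-consistent* for $X$ if $E[X|Y]=Y$ almost surely.

We write $\mathcal S$ for the linear span of the support of $Y$, $r$ for its dimension, and $P$ for the orthogonal projection onto $\mathcal S$. In all statements $r\ge1$.

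**Definition 1.2.** The approximation $Y$ is *monotone* if there is a finite convex function $\phi$ on $\mathbb R^p$, with $\phi(x)=\phi(Px)$, such that $Y$ is almost surely a subgradient of $\phi$ at $X$.

If $Y$ is a point of its support $F$ nearest to $X$, then $Y$ is monotone, with
$$\phi_F(x)=\sup_{y\in F}\left(y'x-\|y\|^2/2\right).$$
This covers projections onto subspaces, onto principal curves and surfaces [6], and onto finite sets. The vector $h(a'X)a$ is also monotone whenever $h:\mathbb R\to\mathbb R$ is nondecreasing.

**Definition 1.3** ([4,5]). Let $Y$ be the nearest to $X$ of $k$ given points, each chosen with positive probability. The points are *self-consistent* if $Y$ is self-consistent. They are *principal points* if $Y$ minimizes $E\|X-Y\|^2$ among all random vectors with at most $k$ values.

Principal points are self-consistent, since otherwise $E[X|Y]$ would have a smaller error.

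Our aim is to describe $\mathcal S$ when $Y$ is monotone and self-consistent and $X$ is a mixture of elliptical distributions with a common shape. Section 2 reviews earlier work. Section 3 proves the main theorem, and Section 4 proves converses. Section 5 treats skewed distributions. Section 6 gives two examples that mark the limits of the theory, and Section 7 lists what remains open.

## 2. Prior results

Flury [4] showed that two principal points of an elliptical distribution lie on a first principal axis. Tarpey, Li and Flury [18] treated any number of points. They proved that self-consistent points of an elliptical distribution span a subspace generated by eigenvectors of the covariance matrix, and that for principal points these are leading eigenvectors. Tarpey and Flury [17] extended the first statement to general self-consistent approximations under a linear regression condition. Bali and Boente [2] treated elliptical elements of a Hilbert space.

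For location mixtures of spherical distributions, two principal points were studied in [20,8,11]. Matsuura and Kurata [12] allowed any number of principal points. Their theorem places the points in the span $\mathcal M$ of the component means, provided $r\le\dim\mathcal M$. Under further conditions they also treated unequal spherical components [13] and the allometric extension model [14], in which the means differ along a common first principal axis. Chaudhuri, Dasgupta and Vattani [3] proved that a symmetrized 2-means iteration converges to $\mathcal M$ for mixtures of spherical normal distributions.

The closest work is that of Tarpey and Loperfido [19], who dropped optimality. They take $X=V+U$, where $V$ is spherical with a density satisfying smoothness conditions, and $U$ is independent of $V$ and supported on a line $\mathcal M$. Their Theorem 3 states that if $r=1$ and $Y$ is a self-consistent function of $PX$, then $\mathcal S=\mathcal M$ or $\mathcal S\perp\mathcal M$. They show that this alternative fails in higher dimensions, and they ask about elliptical $V$.

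For arbitrary measurable functions of $PX$, that statement is not correct, as Example 1 shows. The approximations to which it is applied in [19] are monotone, and for these it is a special case of Theorem 4 below.

In the mixture results just described, $\mathcal M$ is spanned by eigenvectors of the component covariance matrices. Here $\mathcal M$ may be in any position. Two tools are borrowed. The semidefiniteness in Lemma 1 is a form of Stein's identity for elliptical vectors [9]. Comparing principal points with linear images of themselves, as in Lemma 3, is in the spirit of [18,12].

## 3. Main results

We consider mixtures of the form
$$X=V+U,\qquad V=R\,\Psi^{1/2}\theta. \tag{1}$$
Here $\Psi$ is positive definite with eigenvalues $\psi_1\ge\dots\ge\psi_p$, and $\theta$ is uniform on the unit sphere and independent of $(R,U)$. We assume $R>0$, $EU=0$ and $ER^2+E\|U\|^2<\infty$. The span of the support of $U$ is the *mixing subspace* $\mathcal M$, of dimension $q\ge0$.

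The radial law may change from one component to another. When $R$ and $U$ are independent we call $X$ a *location mixture*. The model of [19] is a location mixture with $\Psi=I$.

A nonzero vector $s$ is a *ridge vector with parameter* $\tau\ge0$ if
$$(I-\tau\Psi)s\in\mathcal M.$$
The nonzero vectors of $\mathcal M$ and the eigenvectors of $\Psi$ are examples. A subspace is *leading* if it is $\Psi$-invariant and every eigenvalue of $\Psi$ on it is at least as large as every eigenvalue on its orthogonal complement. When $\Psi=I$, all subspaces are leading.

We use two standard properties of the uniform distribution on the sphere.

- **(F1)** $E[V|PV,R,U]\in\Psi\mathcal S$. Indeed, the conditional mean of $\theta$ given its projection onto $\Psi^{1/2}\mathcal S$ is that projection.
- **(F2)** If $r<p$, then given $(R,U)$ the vector $PV$ has a density on $\mathcal S$. It is positive on a centered open ellipsoid of size proportional to $R$, and zero elsewhere. After mixing over $R$, the set of positivity is an open ellipsoid, or all of $\mathcal S$ if $R$ is unbounded.

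Convex functions are differentiable almost everywhere. So when $r<p$, (F2) shows that a monotone $Y$ equals $\nabla\phi(X)$ almost surely.

For a self-consistent $Y$, put
$$C=E[YY'],\qquad H=\Psi^{-1}E[VY'],\qquad G=E[UY'].$$
Self-consistency gives $EY=0$ and $E[XY']=C$, so
$$C=\Psi H+G. \tag{2}$$
We write $C^+$ for the Moore–Penrose inverse of $C$. Three lemmas precede the theorem.

**Lemma 1.** *Let $Y$ be monotone and self-consistent for $X$ in (1), with $r<p$. There are a basis $s_1,\dots,s_r$ of $\mathcal S$ and numbers $0\le\tau_1\le\dots\le\tau_r$ such that*
$$C=\sum_i s_is_i',\qquad H=\sum_i\tau_is_is_i',\qquad s_i'C^+s_j=\delta_{ij}. \tag{3}$$

**Proof.** Condition on $(R,U)$ and consider the convex function $f(z)=\phi(U+R\Psi^{1/2}z)$. It is almost surely differentiable at $\theta$, with $\nabla f(\theta)=R\Psi^{1/2}Y$.

Let $f_n$ be mollifications of $f$, and let $B$ be uniform on the unit ball. The divergence theorem gives
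$$E[\theta\,\nabla f_n(\theta)']=p^{-1}E[\nabla^2f_n(B)],$$
which is symmetric and positive semidefinite. The gradients $\nabla f_n$ are uniformly bounded on the sphere, and they converge to $\nabla f$ wherever $f$ is differentiable. Hence $E[\theta\,\nabla f(\theta)'|R,U]$ is symmetric and positive semidefinite. The same then holds for
$$H=\Psi^{-1/2}E[\theta\,\nabla f(\theta)']\Psi^{-1/2}.$$

Since $Y\in\mathcal S$, the matrix $H$ vanishes on $\mathcal S^\perp$, and by symmetry its range lies in $\mathcal S$. The matrix $C$ is positive definite on $\mathcal S$. Working in $\mathcal S$, take orthonormal eigenvectors $o_i$ of $C^{-1/2}HC^{-1/2}$ with increasing eigenvalues $\tau_i$, and put $s_i=C^{1/2}o_i$. ∎

The second lemma will settle cases of equality.

**Lemma 2.** *Let $\phi$ be as in Definition 1.2, let $D$ be a connected open subset of $\mathcal S$, and let $d\in\mathbb R^p$. If $\nabla\phi(x+d)=\nabla\phi(x)$ for almost every $x\in D$, then $d'\nabla\phi$ is almost everywhere constant on $D$.*

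**Proof.** The locally Lipschitz function $\phi(x+d)-\phi(x)$ has zero gradient almost everywhere on $D$, so it is constant there. By convexity it lies between $d'\nabla\phi(x)$ and $d'\nabla\phi(x+d)$, and these agree almost everywhere. ∎

The third lemma uses optimality.

**Lemma 3.** *Let $Y$ be given by a set $F$ of $k$ principal points of $X$ in (1), with $r<p$. For every $w\ne0$,*
$$\|w\|^2\sum_j\tau_j^2(s_j'w)^2\le (w'\Psi^{-1}w)\sum_j\tau_j(s_j'w)^2. \tag{4}$$
*If moreover $\Psi^{-1}w=\tau w$ and $Hw=\tau Cw$ for some $\tau$, then $\nabla\phi_F(V+OU)=Y$ almost surely, where $O=I-2ww'/\|w\|^2$.*

**Proof.** Put $\kappa=w'\Psi^{-1}w$. Reflecting $\theta$ in the hyperplane orthogonal to $\Psi^{-1/2}w$ turns $X$ into
$$\tilde X=X-\frac2\kappa\,ww'\Psi^{-1}V,$$
which therefore has the same distribution as $X$. Let
$$K=E[\tilde XY']=C-\frac2\kappa\,ww'H.$$
Since $E\|X-Y\|^2=E\|X\|^2-\operatorname{tr}C$ and $HC^+C=H$,
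$$
\begin{aligned}
E\|\tilde X-KC^+Y\|^2&=E\|X\|^2-\operatorname{tr}(KC^+K')\\
&=E\|X-Y\|^2+\frac4{\kappa^2}\left(\kappa\,w'Hw-\|w\|^2\,w'HC^+Hw\right).
\end{aligned}
$$
The vector $KC^+Y$ takes at most $k$ values, so optimality makes the last bracket nonnegative. By (3), this is (4).

Under the additional conditions the bracket vanishes, $K=OC$, and $\tilde X=OV+U$. Applying $O$ inside the norm gives
$$E\|V+OU-Y\|^2=E\|X-Y\|^2.$$
Now $V+OU=O\tilde X$ has the same optimal $k$-point error as $X$. Hence $Y$ is almost surely a point of $F$ nearest to $V+OU$. By (F2), $\phi_F$ is almost surely differentiable there. ∎

We can now state the principal subspace theorem.

**Theorem 4.** *Let $Y$ be monotone and self-consistent for $X$ in (1). The dimensions $q$ and $r$ are arbitrary.*

*(a) $\mathcal S$ has a basis $s_1,\dots,s_r$ of ridge vectors, with parameters $0\le\tau_1\le\dots\le\tau_r$.*

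*(b) Let $X$ be a location mixture. Then either $\mathcal S$ is $\Psi$-invariant and orthogonal to $\mathcal M$, or it contains a ridge vector $s$, with parameter $\tau$, such that $s'(I-\tau\Psi)s>0$. If in addition $\mathcal M$ is leading, in particular if $V$ is spherical, then*
$$\mathcal S\perp\mathcal M\qquad\text{or}\qquad\mathcal S\cap\mathcal M\ne\{0\}. \tag{5}$$

*(c) If $Y$ is given by principal points, the basis in (a) can be chosen so that $\tau_i\le1/\psi_i$ for $i=1,\dots,r$.*

**Proof.** If $r=p$, the eigenvectors of $\Psi$ give (a) and (c). Part (b) is then trivial if $q=0$, and otherwise holds with $s\in\mathcal M$ and $\tau=0$. So let $r<p$, and take the basis of Lemma 1.

(a) By (2) and (3),
$$G=\sum_i(I-\tau_i\Psi)s_is_i'. \tag{6}$$
Thus $(I-\tau_i\Psi)s_i=GC^+s_i$, and the range of $G$ lies in $\mathcal M$.

(b) Let $U^*$ be a copy of $U$ independent of $(V,U)$, and put $Y^*=\nabla\phi(V+U^*)$. By independence,
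$$2\operatorname{tr}G=E[(U-U^*)'(Y-Y^*)].$$
The integrand is the sum of
$$\phi(V+U)-\phi(V+U^*)-(U-U^*)'Y^*\quad\text{and}\quad\phi(V+U^*)-\phi(V+U)-(U^*-U)'Y,$$
both nonnegative by convexity. If $\operatorname{tr}G>0$, then (6) shows that $s_i'(I-\tau_i\Psi)s_i>0$ for some $i$.

If $\operatorname{tr}G=0$, both terms vanish almost surely. Then $Y^*$ is a subgradient at $V+U$, so $Y=Y^*$. For almost every value $(u,u^*)$ of $(U,U^*)$ we therefore have
$$\nabla\phi(V+u)=\nabla\phi(V+u^*)\quad\text{almost surely},$$
and this vector has the distribution of $Y$. By (F2) and Lemma 2, $(u^*-u)'Y$ is almost surely constant. The constant is zero because $EY=0$, so $u^*-u\perp\mathcal S$. Hence $PU=PU^*$ almost surely, which forces $PU=0$, that is, $\mathcal S\perp\mathcal M$. Now $Y$ is a function of $V$, so $G=0$, and (6) shows that every $s_i$ is an eigenvector of $\Psi$.

It remains to prove (5). Let $\mathcal M$ be leading, and let $s$ be a ridge vector with $s'(I-\tau\Psi)s>0$. Write $s=a+b$ with $a\in\mathcal M$ and $b\perp\mathcal M$. Both subspaces are invariant, so $b=\tau\Psi b$. If $b\neq0$, then $1/\tau$ is an eigenvalue on $\mathcal M^\perp$, and
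$$s'(I-\tau\Psi)s=a'(I-\tau\Psi)a\le0.$$
This is a contradiction, so $s\in\mathcal M$.

(c) Fix $i$ with $\tau_i>0$. Let $\mathcal W_i$ be the orthogonal complement of $s_1,\dots,s_{i-1}$ in $\mathbb R^p$. For $w\in\mathcal W_i$ not orthogonal to $\mathcal S$,
$$\sum_j\tau_j^2(s_j'w)^2\ge\tau_i\sum_j\tau_j(s_j'w)^2>0.$$
Such vectors are dense in $\mathcal W_i$, so (4) gives
$$\tau_i\|w\|^2\le w'\Psi^{-1}w\qquad\text{for all }w\in\mathcal W_i. \tag{7}$$
Since $\dim\mathcal W_i=p-i+1$, it contains a nonzero combination of the first $i$ eigenvectors of $\Psi$. For that vector, (7) gives $\tau_i\le1/\psi_i$. ∎

Unless $1/\tau_i$ is an eigenvalue of $\Psi$, the line through $s_i$ is determined by $\tau_i$ and a direction in $\mathcal M$. Apart from these exceptional values, $\mathcal S$ is thus described by at most $rq$ parameters, however large $p$ is. A general $r$-dimensional subspace needs $r(p-r)$.

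The first corollary is immediate from (5).

**Corollary 5.** *Let $X$ be a location mixture with $\mathcal M$ leading, and let $Y$ be monotone and self-consistent. If $q=1$, then for every $r$ either $\mathcal M\subseteq\mathcal S$ or $\mathcal S\perp\mathcal M$. If $r=1$, then for every $q$ either $\mathcal S\subseteq\mathcal M$ or $\mathcal S\perp\mathcal M$.*

The case $\Psi=I$, $q=r=1$ is the conclusion of [19, Theorem 3], obtained here without conditions on a density.

For principal points more is true, and $R$ and $U$ need not be independent.

**Corollary 6.** *Let $\mathcal S$ be spanned by principal points of $X$ in (1), with $\mathcal M$ leading. If $0<q<p$ and $\psi_q=\psi_{q+1}$, assume also that the conditional distribution of $R$ given $U$ almost surely has unbounded support. Then $\mathcal S\subseteq\mathcal M$ when $r\le q$. When $r\ge q$, $\mathcal S$ is leading and contains $\mathcal M$.*

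**Proof.** We may assume $r<p$. Use the basis of Lemma 1, and let $b_i$ be the component of $s_i$ in $\mathcal M^\perp$, so that $b_i=\tau_i\Psi b_i$. We claim that $b_i=0$ for $i\le\min(q,r)$.

Suppose not, and let $i$ be the first index that fails. Then
$$1/\tau_i\le\psi_{q+1}\le\psi_q\le\psi_i\le1/\tau_i.$$
These numbers are therefore equal, and the assumption on $R$ applies. Let
$$\mathcal N=(\mathcal M+\operatorname{span}b_i)\cap\mathcal W_i.$$
The matrix $\tau_iI-\Psi^{-1}$ is positive semidefinite on the invariant subspace $\mathcal M+\operatorname{span}b_i$. So (7) gives $\Psi^{-1}w=\tau_iw$ for every $w\in\mathcal N$. For such $w$, (4) becomes
$$\sum_{j\ge i}\tau_j(\tau_j-\tau_i)(s_j'w)^2\le0.$$
Each term must vanish, so $Hw=\tau_iCw$.

The space $\mathcal N$ contains a nonzero vector of $\mathcal M$, because $i\le q$. It also contains a nonzero vector of $\mathcal S$, namely the component of $s_i$ orthogonal to $s_1,\dots,s_{i-1}$. A vector space is not the union of two proper subspaces, so some $w\in\mathcal N$ is orthogonal to neither $\mathcal M$ nor $\mathcal S$.

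Apply Lemma 3 to this $w$. The event $w'U\ne0$ has positive probability. For almost every value $u$ in this event, (F2) gives
$$\nabla\phi_F(x+Ou-u)=\nabla\phi_F(x)\qquad\text{for almost every }x\in\mathcal S.$$
Here $Ou-u$ is a nonzero multiple of $w$. By Lemma 2, $w'Y$ is constant and hence zero. This contradicts $w\not\perp\mathcal S$ and proves the claim.

Both inclusions follow from the claim. If $r>q$, then $\mathcal S$ is the sum of $\mathcal M$ and the span of the linearly independent eigenvectors $b_{q+1},\dots,b_r$. Their eigenvalues satisfy $1/\tau_i\ge\psi_i$, so $\mathcal S$ is leading. ∎

The case $q=0$ of Corollary 6 is the theorem of [18]. The spherical case with $r\le q$ corresponds to [12,13], and the case of a first principal axis $\mathcal M$ overlaps with [14]. We claim no novelty for those cases.

## 4. Converse results

This section shows how far Theorem 4 is best possible. Fix $\Psi$ and a subspace $\mathcal M$. Call a subspace *realized* by $X$ if it is spanned by a finite set of self-consistent points of $X$.

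**Theorem 7.**

*(a) Suppose $\mathcal S$ has a basis of ridge vectors, and either their parameters are distinct or $\mathcal S\cap\mathcal M\ne\{0\}$. Then $\mathcal S$ is realized by a bounded $X$ of the form (1) with mixing subspace $\mathcal M$.*

*(b) Let $V$ in (1) be bounded and spherical. Then $\mathcal S$ is realized by some location mixture $V+U$ with mixing subspace $\mathcal M$ if and only if (5) holds.*

*(c) Let $V$ be any vector as in (1). If $\mathcal M$ is not leading, some location mixture $V+U$ with mixing subspace $\mathcal M$ has two self-consistent points whose span violates (5).*

We use the Poincaré–Miranda theorem [7]: a continuous map from a closed box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th coordinate is negative on the lower $i$th face and positive on the upper one.

We also use a way of *joining* two mixtures. Let $X_1,X_2$ be bounded and of the form (1), with finite self-consistent sets $F_1,F_2$, and let $e\ne0$. For large $t$, the equal mixture of $X_1+te$ and $X_2-te$ has the self-consistent set $(F_1+te)\cup(F_2-te)$, because each observation is assigned to a point of its own group. The convex hull of each $F_l$ contains $0$, so the new set spans $\operatorname{span}(F_1,F_2,e)$. Likewise, the new mixing subspace is spanned by the old ones and $e$. Joining location mixtures with the same $V$ gives a location mixture with that $V$.

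**Proof of (a).** Suppose first that the parameters $\tau_j$ of the basis vectors $s_j$ are distinct and positive. Put $g_j=(I-\tau_j\Psi)s_j$ and $\mathcal T=\mathcal S+\mathcal M$, and note that $\Psi\mathcal S\subseteq\mathcal T$. We use one component for each $s_j$, and place the components at widely different scales.

*Step 1: one component.* Fix $u$, $R$ and $y\ne0$, and let $X=u+R\Psi^{1/2}\theta$. Whenever the conditioning event has positive probability,
$$E[X\,|\,y'X>\|y\|^2/2]=u+m(y,u,R)\Psi y,$$
where
$$m(y,u,R)=\frac{E[y'V\,|\,y'V>\|y\|^2/2-y'u]}{y'\Psi y}$$
is continuous. At $(y,u)=(s_j,g_j)$ the threshold for $y'V$ is $c_j=\tau_js_j'\Psi s_j-\|s_j\|^2/2$. As $R$ decreases to the infimum of its admissible values, $m$ tends to $\max(c_j,0)/s_j'\Psi s_j<\tau_j$. As $R\to\infty$, $m\to\infty$. Choose admissible $R_j^-<R_j^+$ with
$$m(s_j,g_j,R_j^-)<\tau_j<m(s_j,g_j,R_j^+). \tag{8}$$

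*Step 2: parameters.* Define the linear map $\Lambda_j:\mathcal S\times\mathcal M\to\mathcal T$ by
$$\Lambda_j(y,u)=u-(I-\tau_j\Psi)y.$$
Modulo $\mathcal M$ we have $(I-\tau_j\Psi)s_i\equiv(1-\tau_j/\tau_i)s_i$ and $\Psi s_j\equiv s_j/\tau_j$. So the range of $\Lambda_j$ and the vector $\Psi s_j$ together span $\mathcal T$. Choose a subspace $\mathcal L_j$ of $\mathcal S\times\mathcal M$, on which $\Lambda_j$ is injective, such that
$$\mathcal T=\Lambda_j\mathcal L_j\oplus\operatorname{span}(\Psi s_j). \tag{9}$$

Let $R_j$ range over $[R_j^-,R_j^+]$. Put $(y_j,u_j)=(s_j,g_j)+\ell_j$, where $\ell_j$ ranges over a closed cube centered at $0$ in $\mathcal L_j$. Take the cubes so small that the $y_j$ stay linearly independent, the events of Step 1 keep positive probability, and (8) and (9) remain true with $(y_j,u_j)$ in place of $(s_j,g_j)$.

For an extra index $j=0$, put $\Lambda_0(y,u)=u-y$ and $R_0=1$. Choose $\mathcal L_0$ mapped bijectively onto $\mathcal T$ by $\Lambda_0$, and let $(y_0,u_0)=\ell_0$ range over a centered cube in $\mathcal L_0$. The parameters now range over a box.

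*Step 3: the mixture.* For small $\omega>0$, let $X$ be the mixture of
$$\omega^{-j}(u_j+R_j\Psi^{1/2}\theta),\qquad j=0,\dots,r,$$
with weights proportional to $\omega^{2j}$. To component $0$ add a fixed independent bounded vector with mean zero whose support spans $\mathcal M$. Let $D_j$ be the set of $x$ whose nearest point among $y_0,\omega^{-1}y_1,\dots,\omega^{-r}y_r$ is $\omega^{-j}y_j$. Define
$$\rho_j=\omega^jE[X|X\in D_j]-y_j.$$
These residuals lie in $\mathcal T$ by (F1), and they are continuous in the parameters.

To find the limit of $\rho_j$ as $\omega\to0$, multiply lengths by $\omega^j$ and divide probabilities by the weight of component $j$.

- Components $l<j$ do not meet $D_j$ once $\omega$ is small.
- Components $l>j$ contribute mass $O(\omega^2)$ and first moment $O(\omega)$.
- Component $0$ lies entirely in $D_0$.
- On component $j\ge1$, the set $D_j$ agrees with the halfspace $\{y_j'x>\|y_j\|^2/2\}$ outside a slab of width $O(\omega)$.

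Consequently, uniformly on the box,
$$\rho_0\to\Lambda_0\ell_0,\qquad\rho_j\to\Lambda_j\ell_j+\big(m(y_j,u_j,R_j)-\tau_j\big)\Psi y_j\quad(j\ge1).$$

Write $\rho_0=\Lambda_0\hat\ell_0$ and $\rho_j=\Lambda_j\hat\ell_j+\gamma_j\Psi y_j$, with $\hat\ell_j\in\mathcal L_j$. These coordinates converge uniformly to $\ell_j$ and $m(y_j,u_j,R_j)-\tau_j$. By (8), the limits satisfy the Poincaré–Miranda sign conditions strictly. For small $\omega$ there is therefore a parameter value at which every $\rho_j$ vanishes.

The points $\omega^{-j}y_j$ are then self-consistent, and for small $\omega$ their differences span $\mathcal S$. The mean $EX$ lies in $\mathcal M$. It also lies in $\mathcal S$, being an average of the points. Subtracting it gives the required mixture.

*Step 4: the remaining case.* If the parameters are not distinct and positive, the hypothesis provides a nonzero $e\in\mathcal S\cap\mathcal M$. Start with any bounded $X_0$ with mixing subspace $\mathcal M$, together with its self-consistent set $\{0\}$. For each $i$ with $\tau_i=0$, join a copy of $X_0$ along $s_i\in\mathcal M$. For each $i$ with $\tau_i>0$, Steps 1–3 realize the line through $s_i$, and we join that mixture along $e$. ∎

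**Proof of (b).** Necessity is Theorem 4(b). For sufficiency, let $a_1,\dots,a_r$ be an orthonormal basis of $\mathcal S$. Let $U_0$ be bounded, centered and independent of $V$, with support spanning $\mathcal M$.

If $\mathcal S\perp\mathcal M$, the points $\pm ca_i$ with $c=E\max_i|a_i'V|$ are self-consistent for $V+U_0$, by symmetry.

If $0\ne e\in\mathcal S\cap\mathcal M$, start with $V+U_0$ and the set $\{0\}$. For each $i$, join along $e$ the vector $V$ with its self-consistent points $\pm(E|a_i'V|)a_i$. ∎

**Proof of (c).** We first find $s\notin\mathcal M$ and $\tau>0$ such that $g=(I-\tau\Psi)s\in\mathcal M$ and $s'g>0$.

- If $\mathcal M$ is not invariant, choose $g\in\mathcal M$ with $\Psi g\notin\mathcal M$. For small $\tau$, take $s=(I-\tau\Psi)^{-1}g=g+\tau\Psi g+O(\tau^2)$.
- If $\mathcal M$ is invariant, there are eigenvectors $a\in\mathcal M$ and $b\perp\mathcal M$ with eigenvalues $\alpha<\beta$. Take $s=a+b$ and $\tau=1/\beta$.

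Let $U=t\varepsilon g+U_0$, where $\varepsilon$ is a symmetric random sign and $U_0$ is bounded and centered with support spanning $\mathcal M\cap s^\perp$. Take $V,\varepsilon,U_0$ independent. With $W=s'V$ and $\sigma=\operatorname{sign}(s'X)$, we have $E[\sigma X]=A(t)\Psi s+B(t)g$, where
$$A(t)=\frac{E[\,|W|\,1\{|W|>ts'g\}]}{s'\Psi s},\qquad B(t)=t\Pr(|W|<ts'g).$$
The continuous function $A-\tau B$ is positive at $0$ and tends to $-\infty$, so it vanishes at some $t>0$. By symmetry we then have $E[X|\sigma]=\sigma E[\sigma X]=\sigma B(t)s$. Thus $\pm B(t)s$ are self-consistent points, and $s$ is neither in $\mathcal M$ nor orthogonal to it. ∎

Theorems 4(b) and 7(c) answer the question of [19] about elliptical $V$ for monotone approximations. For a given $V$, the alternative (5) holds for every mixing distribution spanning $\mathcal M$ exactly when $\mathcal M$ is leading.

## 5. Multivariate skewness

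After centering, several skewed families have the form (1) with $\mathcal M$ spanned by one vector $\delta$. The skew-normal distribution [1] is the law of $\delta|N|+\Psi^{1/2}Z$, with $N$ and $Z$ independent and standard normal, so it is a location mixture. Its scale mixtures and the normal mean–variance mixtures also satisfy (1) when their second moments are finite. Proposition 6 of [19] covers the skew-normal case with $\Psi=I$ and $r=1$. For $\Psi$ and $\delta$ in general position we obtain a complete description.

**Proposition 8.** *Let $\mathcal M=\operatorname{span}\delta$, where $\delta$ is orthogonal to no eigenvector of $\Psi$. For $\tau\ge0$, let $L(\tau)$ be the line through $(I-\tau\Psi)^{-1}\delta$ if the inverse exists, and the kernel of $I-\tau\Psi$ otherwise.*

*(i) The subspaces realized by mixtures (1) with this $\Psi$ and $\mathcal M$ are exactly the finite sums of lines $L(\tau)$.*

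*(ii) If the principal points of such a location mixture span a line, it is $L(\tau)$ for some $\tau<1/\psi_1$.*

**Proof.** The assumption makes every eigenvalue of $\Psi$ simple. Suppose $(I-\tau\Psi)s=c\delta$ and $I-\tau\Psi$ has a null vector $b\neq0$. Then $c\,b'\delta=0$, so $c=0$. Hence, for every $\tau$, the ridge vectors with parameter $\tau$ are the nonzero vectors of $L(\tau)$. Linearly independent ridge vectors thus have distinct parameters, and (i) follows from Theorems 4(a) and 7(a).

In (ii), Theorem 4(c) gives $\tau\le1/\psi_1$. If equality held, $\mathcal S$ would be spanned by an eigenvector $s$, which is not orthogonal to $\delta$. By Theorem 4(b), a nonzero multiple of $s$ would lie in $\mathcal M$. Then $\delta$ would be orthogonal to the other eigenvectors, a contradiction. ∎

For spherical $V$, Proposition 7 of [19] identifies the line of principal points with the direction of greatest skewness. In a location mixture with $q=1$, finite third moments and skewed $U$, the squared skewness of $c'X$ increases with $(c'\delta)^2/c'\Psi c$. It is therefore greatest at $c=\Psi^{-1}\delta$; see [10] for the skew-normal case. Since $(I-\tau\Psi)c=\Psi^{-1}\delta-\tau\delta$, this is a ridge vector only if $\delta$ is an eigenvector of $\Psi$. In all other cases, no set of self-consistent points spans the direction of greatest skewness.

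## 6. Two examples

The first example shows that monotonicity cannot simply be omitted from Theorem 4(b).

**Example 1.** Let $X=V+u(1,1)'$ with $V\sim N(0,I_2)$ and $u=\varepsilon+N$. Here $\varepsilon$ is a symmetric random sign, $N$ is standard normal, and $V,\varepsilon,N$ are independent. The regularity conditions of [19] hold. The first coordinate $W$ of $X$ satisfies
$$h(w):=E[u|W=w]=\tfrac12\big(w+\tanh(w/2)\big),$$
and $w/h(w)$ is strictly increasing in $|w|$.

Choose $t>0$ with $E[\,|h(W)|\operatorname{sign}(|W|-t)]=0$, and put $\sigma=\operatorname{sign}(W)\operatorname{sign}(|W|-t)$. Then $E[\sigma X_2]=E[\sigma h(W)]=0$, whereas
$$c:=E[\sigma W]=E\left[|h(W)|\operatorname{sign}(|W|-t)\left(\frac W{h(W)}-\frac t{h(t)}\right)\right]>0.$$
By symmetry, $E[X|\sigma]=(c\sigma,0)'$. Thus $Y=(c\sigma,0)'$ is self-consistent and is a function of $PX$. Yet $\mathcal S$ makes an angle of $45^\circ$ with $\mathcal M$, contrary to [19, Theorem 3] as stated. The proof there infers non-degeneracy of $E[u|Y]$ from that of $E[u|W]$, and here $E[u|Y]=0$.

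One might hope to strengthen (5) to
$$\mathcal S=(\mathcal S\cap\mathcal M)\oplus(\mathcal S\cap\mathcal M^\perp),$$
which holds in Corollary 5 and in the three-dimensional example of [19]. Theorem 7(b) rules this out for bounded components. The second example rules it out for normal components.

**Example 2.** Let $V\sim N(0,I_3)$ be independent of $U=\xi e_1+\eta(e_2+e_3)$. The pair $(\xi,\eta)$ equals $(0,\beta)$ with probability $1/2$ and $(\pm\alpha,-\beta)$ with probability $1/4$ each. Consider triples in the plane $\operatorname{span}(e_1,e_2)$, with $y_0$ on the $e_2$-axis and $y_\pm$ mirror images in that axis.

For $\alpha=\beta=0$, the triangle
$$y_0=c(0,1),\qquad y_\pm=c(\pm\sqrt3/2,-1/2),\qquad c^2=27/(8\pi),$$
is self-consistent. Near it, the mean squared error is a smooth function of the triple and of $(\alpha,\beta)$. Under displacements $v_j$ of the points, half its second derivative at this triangle is (cf. [15])
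$$\frac13\sum_j\|v_j\|^2-\frac1{\sqrt3\,c}\sum_{\{j,l\}}\int_{\Gamma_{jl}}\big[v_j'(x-y_j)-v_l'(x-y_l)\big]^2f(x)\,ds.$$
Here $f$ is the bivariate standard normal density, and $\Gamma_{jl}$ is the ray separating cells $j$ and $l$. Take as a basis the three displacements $v_j=y_j$; $v_j=e_2$; and $v_0=0$, $v_\pm=(\pm1/2,\sqrt3/2)$. The form then has the matrix
$$\begin{pmatrix}c^2&0&0\\[2pt]0&1-\frac{27}{16\pi}&\frac1{\sqrt3}-\frac3{4\pi}\\[2pt]0&\frac1{\sqrt3}-\frac3{4\pi}&\frac12\end{pmatrix},$$
which is positive definite. The implicit function theorem gives a smooth family of critical triples $y(\alpha,\beta)$. By the mirror symmetry, each is self-consistent for $(X_1,X_2)$.

Let $\gamma(z)$ be the probability that $N(z,I_2)$ falls in the cell of $y_0(\alpha,\beta)$, and put
$$\Phi(\alpha,\beta)=\gamma(0,\beta)-\gamma(\alpha,-\beta).$$
The function $\gamma$ is even in $z_1$. For the equilateral triangle, $\partial_2\gamma(0)=c/3$ and $\partial_1^2\gamma(0)=-\sqrt3/(4\pi)$. Hence
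$$\partial_\beta\Phi(0,0)=2c/3,\qquad\Phi(\alpha,0)=\frac{\sqrt3}{8\pi}\alpha^2+o(\alpha^2).$$
For small $\alpha\ne0$, the equation $\Phi=0$ therefore has a small solution $\beta\ne0$.

For these values, the cell containing $X$ is independent of $\eta$. So $X_3=V_3+\eta$ has mean zero in each cell, and the three points are self-consistent for $X$. They span $\mathcal S=\operatorname{span}(e_1,e_2)$, while $\mathcal M=\operatorname{span}(e_1,e_2+e_3)$. Here $\mathcal S\cap\mathcal M$ is a line and $\mathcal S\cap\mathcal M^\perp=\{0\}$.

## 7. Discussion

For a single elliptical distribution, principal subspaces are spanned by eigenvectors. For spherical location mixtures they are governed by the component means. Ridge vectors interpolate between these two descriptions, and they apply to monotone self-consistent approximations of any dimension. The proof of Theorem 4 uses only second moments and standard facts about convex functions [16].

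Three questions remain open. First, Theorem 7(a) does not cover repeated parameters when $\mathcal S\cap\mathcal M=\{0\}$. Second, its construction lets the component scale depend on the component mean, so it does not classify the subspaces realized by location mixtures with a general $\Psi$. Third, the bounds $\tau_i\le1/\psi_i$ are necessary for principal points, but we have not determined which parameter values within them occur.
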